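# How conservative must tractable robust constrained control be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite horizon control of constrained linear time-invariant plants with norm-bounded uncertainty, and compare tractable design methods with the best nonlinear policy. If the norm bound holds at every time instant, then no sound polynomial-time feasibility test has finite conservatism unless P = NP. This is true already for one input and one uncertain scalar parameter. For such plants, with poles on the unit circle, it is NP-hard to distinguish an infinite robustness margin from a margin of at most one. For strictly unstable plants, the same holds for any gap written in binary. If the bound applies to accumulated energies instead, then the standard linear matrix inequality (LMI) relaxation has a converse. We prove it for $n$ states, $q$ full uncertainty blocks without feedthrough, origin-symmetric constraints and a positive definite stage cost. Whatever a causal policy achieves, the LMI certifies after scaling the uncertainty by any $\rho<1$ and dividing the initial state by $60n\sqrt{\ln 8q}/(1-\rho)^2$. The linear order in $n$ cannot be improved for this LMI.

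## I. INTRODUCTION

This paper concerns the loss incurred when a robust constrained control problem is replaced by a tractable relaxation. Such relaxations underlie most of robust model predictive control (MPC).

Kothare, Balakrishnan and Morari [2] combined invariant ellipsoids with multipliers to obtain an LMI for this problem. Gramlich, Scherer, Häring and Ebenbauer [1] extended it to time-varying affine policies. Their motivation is that no exact polynomial-time method is known over an infinite horizon. They prove that their relaxation preserves strict feasibility on a finite horizon without uncertainty, and note that the argument does not extend to uncertain plants. There, conservatism is assessed numerically.

We ask whether this relaxation, or any other efficient method, has bounded conservatism in the presence of uncertainty. The answer depends on whether the uncertainty has memory.

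For the memoryless time-varying uncertainty of [1], the answer is negative unless P = NP. It is negative even for

$$x_{k+1}=Ax_k+(B+\delta_kW)u_k,\qquad u_k\in\mathbb R,\quad |\delta_k|\le\gamma. \tag{1}$$

Blanchini and Megretski [3] showed that nonlinear feedback can tolerate more time-varying uncertainty than linear feedback. That limits one class of controllers, whereas our result limits every efficient method. Unless NP = coNP, it also limits nonconvex methods whose certificates are short and efficiently checkable.

The neighbouring problems are convex. Quadratic stabilization with one full block is an $H_\infty$ problem [4], and constant rank-one uncertainty admits a convex parametrization of robust controllers [5]. The hardness results known to us are of a different kind. Inapproximability of the real structured singular value [6] uses an unbounded number of constant parameters. Results on matrix products [7], [8], control invariance [9] and MPC stability [10] concern exact answers or high accuracy. Transient peaks of known stable matrices are hard to approximate beyond polynomial factors in the dimension, but such factors are attainable [11]. For (1), no factor is attainable.

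For dynamic uncertainty, which is also admitted in [2], the answer is positive. Without constraints, it is classical that scalings are exact for the analysis of a given linear loop [12], [13], and that nonlinear control does not improve unstructured stability margins [14]. Our converse covers structured uncertainty, nonlinear policies, hard constraints and a cost bound together. Table I summarizes the results.

**Table I.** Conservatism relative to all causal policies, in the setting of Section II.

| uncertainty | method | loss in uncertainty size | loss in initial state |
|---|---|---|---|
| memoryless, one scalar | standard LMI, already for $n=2$ | infinite | infinite |
| memoryless, one scalar | any sound polynomial-time test, if P ≠ NP | infinite | infinite |
| dynamic, $q$ full blocks | standard LMI | $1/\rho$, any $\rho<1$ | at most $60n\sqrt{\ln 8q}/(1-\rho)^2$ |

Section II states the problem and its relaxation. Section III treats memoryless uncertainty and Section IV dynamic uncertainty. The examples in Section V show which features of the results are necessary. Longer proofs are in the Appendix.

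## II. THE PROBLEM AND ITS LMI RELAXATION

Write $p_k=(x_k,u_k)$ with $x_k\in\mathbb R^n$, and consider

$$x_{k+1}=Ax_k+Bu_k+\sum_{i=1}^qW_iw_{ki},\qquad x_0=\bar x, \tag{2}$$

with outputs

$$y_k=C_0p_k,\qquad z_{ki}=C_ip_k\quad(1\le i\le q),\qquad v_{kj}=H_jp_k\quad(1\le j\le s).$$

We assume throughout that $C_0$ has full column rank and that all $W_i\neq0$. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

At level $\gamma>0$, *memoryless* uncertainty can produce any $w$ with

$$|w_{ki}|\le\gamma|z_{ki}|\qquad\text{for all }k,i. \tag{3}$$

This is a special case of the model in [1]. *Dynamic* uncertainty can produce any $w$ with

$$\sum_{l\le k}|w_{li}|^2\le\gamma^2\sum_{l\le k}|z_{li}|^2\qquad\text{for all }k,i. \tag{4}$$

A policy selects $u_k$ as an arbitrary function of $\bar x,w_0,\dots,w_{k-1}$. For $\nu>0$, let $\mathcal F_{\rm mem}(\gamma,\nu)$ be the set of $\bar x$ from which some policy ensures

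$$|v_{kj}|\le1\quad\text{for all }k,j,\qquad\sum_{k\ge0}|y_k|^2\le\nu$$

under (3). Define $\mathcal F_{\rm dyn}(\gamma,\nu)$ likewise under (4). Omitting $\nu$ means taking the union over all $\nu$.

We write the LMI of [2] in terms of a moment matrix, as in [16]. Put $F=(A\ \ B)$, and let $\mathcal G$ be the matrix obtained by stacking $F,C_0,\dots,C_q$. The variables are $\tau_i\ge0$ and $\Theta\succeq0$, whose leading $n\times n$ block is denoted by $\Sigma$. The conditions are

$$\begin{gathered}
\Sigma\succeq\bar x\bar x^\top,\qquad H_j\Theta H_j^\top\preceq I\quad(1\le j\le s),\\
\mathcal G\Theta\mathcal G^\top\preceq\operatorname{diag}\Big(\Sigma-\gamma^2\sum_i\tau_iW_iW_i^\top,\ \nu I,\ \tau_1I,\dots,\tau_qI\Big).
\end{gathered}\tag{5}$$

Let $\mathcal L(\gamma,\nu)$ be the set of $\bar x$ for which (5) is feasible. The following guarantee is essentially that of [2].

**Proposition 1.** *We have $\mathcal L(\gamma,\nu)\subseteq\mathcal F_{\rm dyn}(\gamma,\nu)\subseteq\mathcal F_{\rm mem}(\gamma,\nu)$. The first inclusion is realized by $u=Kx$ with $K=\Theta_{ux}\Sigma^{+}$.*

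*Proof.* Put $P=\binom IK\Sigma^{1/2}$, so that $PP^\top\preceq\Theta$. The last inequality in (5) gives a contraction that maps $(\xi,\hat w)$ to $(\xi^+,\hat y,\hat z)$, where

$$p=P\xi,\quad w_i=\gamma\sqrt{\tau_i}\,\hat w_i,\quad x^+=\Sigma^{1/2}\xi^+,\quad y=\sqrt\nu\,\hat y,\quad z_i=\sqrt{\tau_i}\,\hat z_i.$$

If $\tau_i=0$, then $z_i$ and hence $w_i$ vanish, and we take $\hat w_i=0$. We may take $|\xi_0|\le1$. Summing the contraction inequality and using (4) gives $|\xi_k|^2+\sum_{l<k}|y_l|^2/\nu\le1$. Since $\|H_jP\|\le1$, the constraints hold. Finally, (3) implies (4). ∎

**Remark.** Suppose (5) holds with $\Sigma\succ\bar x\bar x^\top$ and all $\tau_i>0$. For small $\varepsilon>0$, the value function $\varepsilon+\nu x^\top\Sigma^{-1}x$, the gain $K$ and the scalings $\nu/\tau_i$ then satisfy the conditions of [1, Sec. IV] for every prediction horizon. By convexity, if (5) has any solution with $\Sigma\succ0$ and all $\tau_i>0$, then $\mathcal L(\gamma,\nu)$ lies in the closure of the set certified in [1].

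## III. THE CASE WITH MEMORYLESS UNCERTAINTY

The plant (1) is (2)–(3) with $q=1$, $z=u$ and scalar $w$. In this section we take $y=(x,u)$. We begin with the subclass

$$x_{k+1}=\Omega\big(x_k+(\ell+\delta_k\ell')u_k\big),\qquad\Omega^\top\Omega=I, \tag{6}$$

for which robust stabilizability can be characterized exactly. Define

$$\varphi(x)=\max\{0,\ |\ell^\top x|-\gamma|\ell'^\top x|\}.$$

When $\varphi(x)>0$, the sign of $(\ell+\delta\ell')^\top x$ does not depend on $\delta$. A controller can wait for such instants. This combines damping control [17] with the min-max control of driftless plants in [18].

**Proposition 2.** *For (6) with $|\delta_k|\le\gamma$, the following hold.*

*(i) If $\varphi(\Omega^k\pi)=0$ for all $k\ge0$, then there is a fixed admissible sequence $(\delta_k)$ for which $(\Omega^k\pi)^\top x_k$ is constant, whatever the input.*

*(ii) If no $\pi\ne0$ has this property, then there are $N\in\mathbb N$ and $\eta_0>0$ with*

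$$\max_{0\le k<N}\varphi(\Omega^kx)\ge\eta_0|x|\qquad\text{for all }x. \tag{7}$$

*Whenever (7) holds and $R\ge|\ell|+\gamma|\ell'|$, the feedback*

$$u=-\operatorname{sgn}(\ell^\top x)\,\varphi(x)/R^2 \tag{8}$$

*robustly ensures*

$$|u_k|\le\frac{|x_k|}R,\qquad|x_{k+1}|\le|x_k|,\qquad|x_{k+N}|^2\le\Big(1-\frac{\eta_0^2}{NR^2}\Big)|x_k|^2.$$

*Proof.* For (i), choose $\delta_k$ with $(\ell+\delta_k\ell')^\top\Omega^k\pi=0$.

For (ii), compactness of the unit sphere gives (7). The function $\varphi$ is $R$-Lipschitz and vanishes at zero, which bounds $u_k$. Expanding the square in (6) gives

$$|x_{k+1}|^2\le|x_k|^2-\varphi(x_k)^2/R^2.$$

Moreover, $|x_{k+1}-\Omega x_k|\le\varphi(x_k)/R$. Hence $\varphi(\Omega^kx_0)\le\sum_{j\le k}\varphi(x_j)$. By (7) and Cauchy–Schwarz, $\sum_{j<N}\varphi(x_j)^2\ge\eta_0^2|x_0|^2/N$. The same argument applies from any starting time. ∎

The signals $\ell^\top\Omega^kx$ and $\ell'^\top\Omega^kx$ are samples of trigonometric polynomials whose coefficients depend linearly on $x$. Thus stabilization fails exactly when, for some $x\neq0$, one signal is a suitably bounded real multiple of the other. We encode satisfiability in this question. Hardness of other questions about sparse polynomials goes back to Plaisted [19].

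Take a graph whose vertices are divided into nonempty layers $V_1,\dots,V_D$. A *full clique* is a clique with one vertex in each layer. A formula in conjunctive normal form yields such a graph, with one layer of literals per clause and edges between noncontradictory literals. The graph has a full clique exactly when the formula is satisfiable [20].

Add a layer $V_0=\{*\}$, and put $V=\bigcup_{j=0}^DV_j$ and $d=|V|$. An *arc* is any pair $(m,m')\in V_{j-1}\times V_j$. Let $e_m$, $m\ne*$, be the unit vectors of $\mathbb Z^{d-1}$, and set $e_*=0$. Define

$$\mathcal C=\{0\}\cup\{e_m-e_{m'}:(m,m')\text{ an arc}\}.$$

The following exponents are called *banned*:

- $e_m$, for $m\in V\setminus V_D$;
- $e_m-e_{m'}+e_{m''}$, where $(m,m')$ is an arc, $m''$ lies in a later layer than $m'$, and $m',m''$ are not adjacent.

Let $\Lambda_{-1}=-\mathcal C$ and $\Lambda_0=\Lambda_1=\{\alpha\in\mathbb Z^{d-1}:\|\alpha\|_1\le3\}$. Let $\Lambda_2$ be $\Lambda_0$ without the banned exponents.

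The state has one complex coordinate $x_{j,\alpha}$ for each $j\in\{-1,0,1,2\}$ and $\alpha\in\Lambda_j$. Its real dimension is $n=O(d^3)$. Let $\mathbb T$ be the unit circle. For $(\xi,\zeta)\in\mathbb T\times\mathbb T^{d-1}$, with $\zeta_*=1$, put

$$a_x=\sum_{j,\alpha}h_{j,\alpha}x_{j,\alpha}\xi^j\zeta^\alpha,\qquad b_x=x_{0,0}+\xi\sum_{m\in V}x_{1,e_m}\zeta_m. \tag{9}$$

Here $h_{0,0}=-\mathrm i\theta$ with $\theta=(D+1)/(16d^2)$, and $h_{1,e_m}=\mathrm i$ for $m\in V$. All other $h_{j,\alpha}$ equal one.

**Lemma 3.** *(i) If there is a full clique, then some $\pi$ with $\pi_{0,0}=1$ and $|\pi|\le5d/\theta$ satisfies $a_\pi=c\,b_\pi$, where $c$ is real-valued and $|c|\le3d$.*

*(ii) If there is none, then for every $\beta\ge1$ and every $x$ with $|x|=1$,*

$$\max_{(\psi,\xi,\zeta)\in\mathbb T^{d+1}}\Big(|\operatorname{Re}\psi a_x|-\beta|\operatorname{Re}\psi b_x|\Big)>\eta(\beta):=\Big(\frac\theta{4\beta d}\Big)^{2d+2}.$$

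*Proof.* See Appendix A. ∎

Part (ii) holds for every $\beta$ with the same polynomials. This produces the infinite gap in our main result.

**Theorem 4.** *From a formula in conjunctive normal form one can compute, in polynomial time, a rational plant (1) and a rational unit vector $\bar x$ in each of the following versions. In (b) and (c), the input also contains an integer $\Gamma\ge1$ in binary.*

*(a) The matrix $A$ is orthogonal, and the constraint is $|u_k|\le1$.*

- *If the formula is unsatisfiable, then $\mathcal F_{\rm mem}(\gamma)=\mathbb R^n$ for every $\gamma$.*
- *If it is satisfiable, then for one fixed sequence with $|\delta_k|\le1$, every input gives $\inf_k|x_k|>0$.*

*(b) All eigenvalues of $A$ lie outside the unit circle, and the constraints are $|x_k|\le2$, $|u_k|\le2$.*

- *If the formula is unsatisfiable, then $\bar x\in\mathcal F_{\rm mem}(\Gamma)$.*
- *If it is satisfiable, then for one fixed sequence with $|\delta_k|\le1$, every input gives $|x_k|\to\infty$.*

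*(c) The matrix $A$ is Schur stable, the constraints are as in (b), and a rational $\nu$ is also computed.*

- *If the formula is unsatisfiable, then $\bar x\in\mathcal F_{\rm mem}(\Gamma,\nu)$.*
- *If it is satisfiable, then for one fixed sequence with $|\delta_k|\le1$, every input has cost greater than $\Gamma\nu$.*

*In the satisfiable cases, $x_0=\bar x$ and the input need not obey any constraint.*

*Proof.* See Appendix B. ∎

The harmful sequence does not depend on the input. The theorem therefore also covers gain scheduling, even with full preview of the parameter. In the feasible cases, the simple piecewise linear law (8) succeeds, so the difficulty lies entirely in certifying it.

Normalize the uncertainty level to one. Call a test *sound* if it accepts only when $\bar x\in\mathcal F_{\rm mem}(1)$. Say it has *finite conservatism* if, for some finite function $\kappa(n)\ge1$, it accepts whenever $\kappa(n)\bar x\in\mathcal F_{\rm mem}(\kappa(n))$. No growth condition is imposed on $\kappa$.

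**Corollary 5.** *Unless P = NP, no sound polynomial-time test has finite conservatism, even for the plants in Theorem 4(a). Unless NP = coNP, the same holds for tests that accept when a polynomial-length certificate exists and can be verified in polynomial time.*

*Proof.* On these plants, such a test would accept exactly the unsatisfiable formulas. ∎

The second statement includes linear and bilinear matrix inequalities of polynomial size with rational solutions of polynomial bit length, however long the search for a solution takes.

## IV. THE CASE WITH DYNAMIC UNCERTAINTY

By Proposition 1, the LMI protects against the larger class (4). For that class it is necessary as well, up to scaling.

**Theorem 6.** *Under the assumptions of Section II, for all $\gamma,\nu>0$ and $0<\rho<1$,*

$$\mathcal F_{\rm dyn}(\gamma,\nu)\subseteq\kappa\,\mathcal L(\rho\gamma,\nu),\qquad\kappa=\frac{60\,n\sqrt{\ln 8q}}{(1-\rho)^2}.$$

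*Proof.* See Appendix C. ∎

The factor does not depend on the system matrices, the block sizes, or the numbers of inputs and constraints. Under the condition in the Remark of Section II, it also bounds the conservatism of [1] for the plants (2), at every prediction horizon.

The proof turns a dual solution of (5) into an adversary. The adversary first drives the closed loop to a nearly maximal store of unspent energy. It then spends that energy in $O(\ln 8q/(1-\rho)^2)$ random bursts. If the LMI is infeasible, the policy must violate a specification or return more energy than the supremum allows.

Well-separated bursts are familiar from [12], [13]. Here their number must remain small, since each burst gives a nonlinear policy a fresh opportunity to use its full control authority. The factor $n$ enters through an estimate of the type used by Boyd and Doyle [15].

## V. EXAMPLES

**Memory matters already for two states.** This example is in the spirit of [3]. In (6), let $\Omega$ be a planar rotation by an irrational multiple of $\pi$, with $\ell=(1,0)^\top$ and $\ell'=(0,1)^\top$. Impose $|u_k|\le1$. Proposition 2, with $R$ large, gives $\mathcal F_{\rm mem}(\gamma)=\mathbb R^2$ for every $\gamma$.

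Congruence of the last inequality in (5) with $(\Omega^\top\ \ 0\ \ {-\ell})$ gives

$$\Sigma\preceq\Omega^\top\Sigma\Omega-\gamma^2\tau\ell'\ell'^\top+\tau\ell\ell^\top.$$

For $\gamma>1$, taking traces forces $\tau=0$. The feedback of Proposition 1 then applies $u=0$, which has finite cost only at the origin. Hence $\mathcal L(\gamma,\nu)=\{0\}$ for all $\nu$.

**Theorem 6 needs $\rho<1$.** Take $\gamma=1$, $0<\beta<1$ and

$$x_1^+=x_2+\beta w,\qquad x_2^+=0,\qquad z=v=x_1,\qquad\bar x=(0,1)^\top.$$

Condition (4) gives $w_0=0$ and $\sum_{l\le k}w_l^2\le1+\beta^2\sum_{l<k}w_l^2$. Thus $|w_k|\le1$, $w$ is square summable, and $\bar x\in\mathcal F_{\rm dyn}(1)$. Feasibility of (5) at $\bar x/\kappa$ requires $\Sigma_{11}\le\min\{1,\tau\}$ and

$$\kappa^{-2}\le\Sigma_{22}\le\Sigma_{11}-\beta^2\tau\le1-\beta^2.$$

The necessary factor diverges as $\beta\to1$.

**The order $n$ is necessary.** We use a discrete-time form of Feron's example with widely separated time constants, see [21]. Let $B=0$, $z=0$, $A=\operatorname{diag}(1-\varepsilon^j)_{j=1}^n$ and $\bar x=(1,\dots,1)^\top$. Take $v=cx$ with $c_n=1$ and $c_j=2(-1)^{n-j}$ for $j<n$. All tail sums of $c$ equal $\pm1$, so summation by parts gives $|v_k|\le1$.

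If (5) holds at $\bar x/\kappa$, then $\Sigma\succ0$, because its range is $A$-invariant and contains $\bar x$. The matrix $\Sigma^{-1/2}A\Sigma^{1/2}$ is a contraction. Von Neumann's inequality therefore gives $|cf(A)\bar x|\le\kappa$ for every finite Blaschke product $f$. Choose

$$f(z)=\prod_{j=1}^{n-1}\frac{z-b_j}{1-b_jz},\qquad b_j=1-\varepsilon^{j+1/2}.$$

As $\varepsilon\to0$, we have $f(1-\varepsilon^j)\to(-1)^{n-j}$, and so $cf(A)\bar x\to2n-1$.

## VI. CONCLUSION

Unless P = NP, robust constrained control with memoryless uncertainty has no efficient sound relaxation of finite conservatism, even with one input and one parameter. For dynamic full-block uncertainty in the setting of Section II, the standard LMI matches every causal policy up to an arbitrarily small reduction of the uncertainty and an explicit scaling of the initial state.

Both are worst-case statements. The hard plants have many lightly damped modes, and our bound on their settling time is exponential. Efficient approximation under a damping assumption is not excluded. We also do not know whether the factor $\sqrt{\ln 8q}$ in Theorem 6 is needed.

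## APPENDIX

### A. Proof of Lemma 3

Consider polynomials

$$f=\sum_{m\in V}f_m\zeta_m,\qquad g=g_0+\sum_{(m,m')\text{ arc}}g_{mm'}\zeta_m\bar\zeta_{m'}.$$

The coefficients of $fg$ at the two kinds of banned exponents are

$$g_0f_m+\sum_{m'}g_{mm'}f_{m'}\qquad\text{and}\qquad g_{mm'}f_{m''}. \tag{10}$$

For the first kind, the factor from $f$ must cancel the negative exponent of any arc term. For the second, the negative exponent determines $m'$, and the rest determines the pair $\{m,m''\}$. Only $m$ lies in the layer preceding $m'$. Note also that the mean of $f\bar g$ over the torus is $f_*\bar g_0$, since zero is the only exponent the two polynomials can share.

**(i)** Let $m_1,\dots,m_D$ be a full clique, and put $m_0=*$. Set

$$f=\frac1{4d}\sum_{j=0}^D\zeta_{m_j},\qquad g=\frac{\mathrm i(D+1)}{4d}\Big(1-\sum_{j=1}^D\zeta_{m_{j-1}}\bar\zeta_{m_j}\Big),\qquad c_0=\mathrm i\sum_{j=1}^D(\zeta_{m_j}-\bar\zeta_{m_j}).$$

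Then $c=c_0+\xi g+\bar\xi\bar g$ is real, and $|c|\le2D+(D+1)^2/(2d)\le3d$. For $b=1+\xi f$,

$$cb=\xi^{-1}\bar g+(c_0+f\bar g)+\xi(g+c_0f)+\xi^2fg.$$

All coefficients (10) vanish, so the coefficient of $\xi^j$ has exponents in $\Lambda_j$. The mean of $c_0+f\bar g$ is $-\mathrm i\theta$. The coefficient of $g+c_0f$ at $e_m$ is $\mathrm if_m$ for every $m\in V$. For $m=*$, this is the identity $\mathrm i(D+1)-\mathrm iD=\mathrm i$.

Hence $cb=a_\pi$ and $b=b_\pi$ for some $\pi$ with $\pi_{0,0}=1$. Parseval's identity gives $\theta|\pi|\le\|cb\|_{L^2}\le5d$.

**(ii)** Put $\varrho=\theta/(4\beta d)$, $\eta=\varrho^{2d+2}$ and $\varepsilon=6\beta\eta/\theta$. Then

$$\eta\le\theta^2/(8\beta),\qquad3\varepsilon<\varrho^{2d}. \tag{11}$$

Suppose that $|x|=1$ and $|\operatorname{Re}\psi a_x|\le\beta|\operatorname{Re}\psi b_x|+\eta$ everywhere. We construct a full clique.

*Step 1: normalization.* By comparing support functions in the plane, $a_x$ lies within $\eta$ of the segment $[-\beta b_x,\beta b_x]$ at every $(\xi,\zeta)$. Since $\|a_x\|_{L^2}\ge\theta$, it follows that $\|b_x\|_{L^2}\ge\theta/(2\beta)$. Also $|\operatorname{Im}(a_x\bar b_x)|\le\eta|b_x|$. Taking means gives

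$$\sum_m|x_{1,e_m}|^2-\theta|x_{0,0}|^2\le\eta\|b_x\|_{L^2}\le\frac\theta4\|b_x\|_{L^2}^2.$$

Consequently, $\sum_m|x_{1,e_m}|^2\le2\theta|x_{0,0}|^2$ and $|x_{0,0}|\ge\theta/(3\beta)$.

Divide both polynomials by $x_{0,0}$. We obtain $a=\sum_{j=-1}^2a_j(\zeta)\xi^j$ and $b=1+\xi f$, with

$$\sum_m|f_m|\le\sqrt{2\theta d}\le\tfrac12.$$

The quotient $c=a/b$ lies within $\varepsilon$ of the real interval $[-\beta,\beta]$. In particular, $|\operatorname{Im}c|\le\varepsilon$ and $|c|\le2\beta$.

*Step 2: an approximate factorization.* Since $|f|\le1/2$, the quotient has an expansion $c=\sum_{j\ge-1}c_j(\zeta)\xi^j$. Put $c_j=0$ for $j<-1$. The Fourier coefficients of $c-\bar c$ satisfy $|c_j-\bar c_{-j}|\le2\varepsilon$.

Define $g=\bar c_{-1}=\bar a_{-1}$. Its exponents lie in $\mathcal C$, and its coefficients have modulus at most $2\beta$. We have $|c_2|\le2\varepsilon$ and $|c_1-g|\le2\varepsilon$. From $a_2=c_2+fc_1$ we obtain $|a_2-fg|\le3\varepsilon$. Since $a_2$ has no banned exponents, every coefficient in (10) has modulus at most $3\varepsilon$.

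The mean of $c$ is the mean of $c_0=a_0-f\bar g$, namely $-\mathrm i\theta-f_*\bar g_0$. Thus $|f_*g_0|\ge\theta-\varepsilon\ge\theta/2$. This gives $|g_0|\ge\theta$ and $|f_*|\ge\theta/(4\beta)\ge\varrho$.

*Step 3: extracting a clique.* Start with $m_0=*$. Suppose that $j\le D$ and that $m=m_{j-1}\in V_{j-1}$ satisfies $|f_m|\ge\varrho^j$. By (10) and (11),

$$\Big|\sum_{m'\in V_j}g_{mm'}f_{m'}\Big|\ge\theta\varrho^j-3\varepsilon\ge\theta\varrho^j/2.$$

Some $m_j\in V_j$ therefore satisfies $|g_{m_{j-1}m_j}f_{m_j}|\ge\theta\varrho^j/(2d)=2\beta\varrho^{j+1}$. The upper bounds on the two factors show that both have modulus at least $\varrho^{j+1}$. This defines $m_1,\dots,m_D$.

If $m_j$ and $m_l$ were not adjacent for some $1\le j<l$, then $g_{m_{j-1}m_j}f_{m_l}$ would be a coefficient in (10). Its modulus is at least $\varrho^{2d}>3\varepsilon$, which is impossible. So these vertices form a full clique. ∎

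### B. Proof of Theorem 4

Choose $\lambda=(\lambda_\psi,\lambda_\xi,\lambda_\zeta)\in\mathbb T^{d+1}$ with rational real and imaginary parts, as specified below. Let $\Omega$ multiply $x_{j,\alpha}$ by $\lambda_\psi\lambda_\xi^j\lambda_\zeta^\alpha$. As a real matrix, $\Omega$ is rational and orthogonal. Define rational vectors $\ell,\ell'$ by

$$\ell^\top x=\operatorname{Re}a_x(1,\dots,1),\qquad\ell'^\top x=3d\operatorname{Re}b_x(1,\dots,1).$$

Then $\ell^\top\Omega^kx$ and $\ell'^\top\Omega^kx$ are the values of $\operatorname{Re}\psi a_x$ and $3d\operatorname{Re}\psi b_x$ at $(\psi,\xi,\zeta)=\lambda^k$. The plant is

$$A=\sigma\Omega,\qquad B=A\ell,\qquad W=A\ell',$$

with a rational $\sigma>0$. The state $\bar x$ has $\bar x_{0,0}=1$ and all other coordinates zero.

If the formula is satisfiable, take $\pi$ and $c$ from Lemma 3(i), and set $\delta_k=-c(\lambda_\xi^k,\lambda_\zeta^k)/(3d)$. Then $|\delta_k|\le1$ and $(\ell+\delta_k\ell')^\top\Omega^k\pi=0$. For every input, $(\Omega^k\pi)^\top x_k=\sigma^k$, so

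$$|x_k|\ge\sigma^k\theta/(5d). \tag{12}$$

**(a)** Take $\sigma=1$. Write each of the first $d+1$ primes congruent to $1$ modulo $4$ as $\varpi\bar\varpi$ with a Gaussian integer $\varpi$, and use the numbers $\varpi/\bar\varpi$ as the entries of $\lambda$. These primes are polynomially bounded in $d$, so this takes polynomial time. By unique factorization in $\mathbb Z[\mathrm i]$, the entries are multiplicatively independent. Kronecker's theorem then says that $\{\lambda^k:k\ge0\}$ is dense in $\mathbb T^{d+1}$.

Suppose the formula is unsatisfiable, and let $\gamma\ge1$. Lemma 3(ii) with $\beta=3d\gamma$ shows that each $x\ne0$ has $\varphi(\Omega^kx)>0$ for some $k$. Apply Proposition 2(ii) with $R$ also exceeding $|x_0|$. The input constraint holds and the cost is uniformly finite. The satisfiable case follows from (12).

**(b)** Put $\gamma=\Gamma$, $\beta=3d\Gamma$ and $\eta=\eta(\beta)$. For $|x|=1$, the function maximized in Lemma 3(ii) is Lipschitz with constant $6\sqrt n(1+\beta)$ in the maximum norm of the angles. Choose an integer $L$ of polynomial bit length with $L\ge160\sqrt n(1+\beta)/\eta$, and put $N=L^{d+1}$.

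For $j=1,\dots,d+1$, choose the $j$th entry of $\lambda$ with argument within $2\pi L^{-d-2}$ of $2\pi L^{-j}$. This takes polynomial time, using the parametrization $(1+\mathrm it)/(1-\mathrm it)$ with rational $t$.

If $k=\sum_jk_jL^{j-1}<N$ is written in base $L$, then $kL^{-j}$ modulo one lies in $[k_j/L,(k_j+1)/L)$. Hence every point of the torus is within angular distance $4\pi/L$ of some $\lambda^k$ with $k<N$. For an unsatisfiable formula, (7) therefore holds with $\eta_0=\eta/2$.

Take an integer $R\ge|\ell|+\Gamma|\ell'|$ of polynomial bit length, and put $\varepsilon=\eta^2/(16N^2R^2)$. The feedback (8) is positively homogeneous. Thus the factor $\sigma$ multiplies the $k$th closed-loop state by $\sigma^k$, and Proposition 2 gives

$$|u_k|\le|x_k|\le2\sigma^ke^{-2\varepsilon k}. \tag{13}$$

With $\sigma=1+\varepsilon$, (12) and (13) prove (b). All numbers have bit length polynomial in $d$ and $\log\Gamma$.

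**(c)** Use the same $\lambda$ and $\varepsilon$, and put

$$\nu=10/\varepsilon,\qquad\sigma=1-\frac{\theta^2}{100d^2\Gamma\nu}.$$

In the unsatisfiable case, (13) gives the constraints and bounds the cost by $8\sum_ke^{-4\varepsilon k}\le\nu$. In the satisfiable case, (12) bounds the cost below by $\theta^2/(25d^2(1-\sigma^2))\ge2\Gamma\nu$. ∎

### C. Proof of Theorem 6

Rescale $W_i$ and $C_0$ so that $\gamma=\nu=1$. Suppose $\kappa\bar x\in\mathcal F_{\rm dyn}(1,1)$. By homogeneity, some policy ensures from $\bar x$ that

$$|v_{kj}|\le1/\kappa,\qquad\|y\|_{\ell^2}\le1/\kappa \tag{14}$$

for all admissible $w$. Fix this policy. Since $C_0$ has full column rank, $\|p\|_{\ell^2}$ is bounded uniformly in $w$. Assume, for a contradiction, that (5) is infeasible at level $\rho$.

*Step 1: duality.* Consider the symmetric perturbations of the inequalities in (5) that make them feasible. They form a convex set that excludes zero. This set is closed: under bounded perturbations, the $C_0$ block bounds $\Theta$, and the first diagonal block then bounds the $\tau_i$.

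Strict separation gives positive semidefinite multipliers $Y$, $Z_j$ and $L^\top L$ for the three types of inequality, with a Lagrangian that is positive for all $\Theta\succeq0$ and $\tau\ge0$. Partition $L=(L_x\ L_0\ \cdots\ L_q)$, and define

$$H^\top H=\sum_jH_j^\top Z_jH_j,\qquad\mu^2=\sum_j\operatorname{tr}Z_j,\qquad\lambda_i=\|L_i\|_F.$$

Then $|Hp|\le\mu\max_j|H_jp|$. The constant term of the Lagrangian and its coefficients in $\tau_i$ and $\Theta$ yield

$$\bar x^\top Y\bar x>\mu^2+\lambda_0^2, \tag{15}$$

$$\lambda_i\le\rho\|L_xW_i\|_F\qquad(1\le i\le q), \tag{16}$$

$$x^\top Yx+|L_xx|^2\le|L\mathcal Gp|^2+|Hp|^2\qquad\text{for all }p=(x,u). \tag{17}$$

Append to $L$ the block row $(0\ \ \varepsilon I\ \ 0\ \cdots\ 0)$, and add a much smaller multiple of $I$ to $Y$. For small $\varepsilon$, this preserves (15) and (16), makes $Y\succ0$, and makes (17) strict for $p\ne0$.

*Step 2: a contractive recursion.* Put $S=(Y+L_x^\top L_x)^{1/2}$ and $\omega_i=\|SW_i\|_F>0$. By (16), $\lambda_i\le\rho\omega_i$ for $i\ge1$. By (17), there is a matrix $(U\ G)$ of norm less than one with $Sx=UL\mathcal Gp+GHp$ for all $p$.

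Put $T=UL_xS^{-1}$ and $J=Y^{1/2}S^{-1}$. Then

$$\|T\|<1,\qquad TT^\top+GG^\top\preceq I,\qquad T^\top T+J^\top J\preceq I.$$

Every trajectory of (2) satisfies

$$Sx_k=TS\Big(x_{k+1}-\sum_{i=1}^qW_iw_{ki}\Big)+\Big(\sum_{i=0}^qUL_iC_i+GH\Big)p_k. \tag{18}$$

Let $X^\top X\preceq I-T^\top T$. Telescoping gives $\sum_k(XT^k)^\top XT^k\preceq I$ and $\sum_k\|T^kG\|_F^2\le n$. Splitting $T^k=T^{\lceil k/2\rceil}T^{\lfloor k/2\rfloor}$ and applying Cauchy–Schwarz gives

$$\sum_{k\ge0}\|XT^kG\|_F\le2n. \tag{19}$$

*Step 3: stored energy.* For an admissible history up to time $k$, let $E_i=\sum_{l<k}(|z_{li}|^2-|w_{li}|^2)\ge0$. Define

$$\Phi=\sup\ \sum_{i=1}^q\omega_i\sqrt{E_i},$$

where the supremum runs over all finite admissible histories under the fixed policy. It is finite by (14).

For $w=0$ we have $\sum_i\omega_i\|z_i\|_{\ell^2}\le\Phi$. Iterate (18) along this trajectory and multiply by $J$. Cauchy–Schwarz, (14) and (19) give

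$$|Y^{1/2}\bar x|\le\rho\Phi+(\lambda_0+2n\mu)/\kappa. \tag{20}$$

It remains to bound $\Phi$.

*Step 4: choosing the bursts.* Put $t=\sqrt{2\ln 8q}>2$. Choose $r$ with $5t\le(1-\rho)r\le5.1t$ such that $M=r^2$ is an integer. Let $g_1,\dots,g_M$ be independent centered Gaussian vectors with covariance $I-T^\top T$. For a matrix $Q$ with $n$ rows, define

$$[Q]=\Big(\sum_{m=1}^M\sum_{k\ge0}|(T^kQ)^\top g_m|^2\Big)^{1/2}.$$

Telescoping shows that each $m$ contributes $\|Q\|_F^2$ to $\mathbb E[Q]^2$. As a function of the underlying standard Gaussian vectors, $[Q]$ is therefore $\|Q\|_F$-Lipschitz.

A $1$-Lipschitz function of a standard Gaussian vector has variance at most one, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [22, Thms. 3.20 and 5.6]. In particular, the mean of $[Q]$ lies between $(r-1)\|Q\|_F$ and $r\|Q\|_F$. Each of the $2q+1$ inequalities

$$[SW_i]\ge(r-1-t)\omega_i\quad(1\le i\le q),\qquad[UL_i]\le(r+t)\lambda_i\quad(0\le i\le q) \tag{21}$$

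thus fails with probability at most $1/(8q)$. By (19) and Markov's inequality,

$$\sum_{m=1}^M\sum_{k\ge0}|(T^kG)^\top g_m|\le4nM \tag{22}$$

fails with probability at most $1/2$. The total failure probability is at most $7/8$. Fix vectors $g_m$ satisfying (21) and (22).

*Step 5: playing the bursts.* Take any admissible history up to a time $k_1$, with stored energies $E_i$. For an integer $h\geq1$, put $k_m=k_1+(m-1)h$. With independent uniform signs $\sigma_1,\dots,\sigma_M$, continue the history by

$$w_{k_m+k,\,i}=\sigma_m\frac{\sqrt{E_i}}{[SW_i]}(T^kSW_i)^\top g_m,\qquad0\le k<h,$$

and by zero afterwards. Block $i$ spends at most $E_i$, so every choice of signs is admissible. Its later stored energy is at least the energy of $z_i$ accumulated since $k_1$. Hence, for every choice of signs,

$$\sum_{i=1}^q\omega_i\Big(\sum_{k\ge k_1}|z_{ki}|^2\Big)^{1/2}\le\Phi. \tag{23}$$

The sequence $\mathbb E[\sigma_mp_k]$ satisfies the linear dynamics (2), driven by the $m$th burst alone with its sign removed. By causality it vanishes for $k\le k_m$. Iterate (18) for this sequence from time $k_m+1$, multiply by $g_m^\top$, and sum over $m$. This gives

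$$\sum_{i=1}^q\frac{\sqrt{E_i}}{[SW_i]}\sum_m\sum_{k<h}|(T^kSW_i)^\top g_m|^2
=\mathbb E\sum_m\sigma_m\sum_{k\ge0}g_m^\top T^k\Big(\sum_{i=0}^qUL_iC_i+GH\Big)p_{k_m+1+k}.$$

As $h\to\infty$, the left side tends to $\sum_i[SW_i]\sqrt{E_i}$. On the right, the terms with $k\ge h$ contribute $o(1)$, since $\|T\|<1$ and $p$ is uniformly bounded. The remaining terms occupy disjoint time intervals. Cauchy–Schwarz for each $i$, together with (14) and (21)–(23), yields

$$(r-1-t)\sum_i\omega_i\sqrt{E_i}\le\rho(r+t)\Phi+\frac{(r+t)\lambda_0+4nr^2\mu}\kappa.$$

*Step 6: the contradiction.* Take the supremum over histories. Our choice of $r$ gives $r-1-t-\rho(r+t)\ge(1-\rho)r/2$ and $r+t\le1.2r$. Therefore

$$\Phi\le\frac{2.4\lambda_0+8nr\mu}{(1-\rho)\kappa}.$$

Substituting into (20), and using $t>2$ and $r\le5.1t/(1-\rho)$, we obtain

$$|Y^{1/2}\bar x|\le\frac{nt\,(1.7\lambda_0+41.8\mu)}{(1-\rho)^2\kappa}\le\frac{42\,nt}{(1-\rho)^2\kappa}\sqrt{\lambda_0^2+\mu^2}\le\sqrt{\lambda_0^2+\mu^2},$$

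because $42\sqrt2<60$. This contradicts (15). Hence $\bar x\in\mathcal L(\rho,1)$. ∎
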